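# Secure State Estimation with Randomly Sampled Measurements against Time-stamp Manipulation: Bounded Error or Growth at Least $t^{1/10}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much damage can be done to state estimation through time-stamps alone. A linear plant with nondegenerate Gaussian noise is observed by scalar sensors, which sample at independent renewal times whose gaps are bounded and have a density of bounded variation. An attacker shifts the time-stamps of $p$ sensors by a small amount and leaves every measured value intact. We prove that the optimal error at time $t$, at a fixed confidence level, is either bounded or at least of order $t^{1/10}$. The attack behind this bound is causal, preserves the order of the samples, and uses shifts of at most $t^{-1/5}$. The exponent is sharp. For detectable plants whose non-decaying modes are undamped oscillators with rationally independent frequencies, error $O(t^{1/10})$ is achievable exactly when each cluster of sensors linked by shared oscillators has at least $2p+1$ members. A chain of oscillators illustrates the result: false data on one sensor force error $t^{1/2}$, while false time-stamps on a minority of the sensors force only $t^{1/10}$.

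## I. Introduction

Sensors in a large cyber-physical system seldom sample at the same instants, so each measurement travels with a time-stamp. The stamp and the value are exposed to different threats. A value can be authenticated. A stamp comes from a clock, which can be steered by GPS spoofing or a delay box without breaking any cryptography [3], [4].

Li, Nguyen, Teixeira, Mo and Johansson [1] brought time-stamp manipulation into secure estimation with asynchronous measurements. Their design, like its successor [2], converts a false stamp into a false value. It therefore asks for $2p$-sparse observability, which means that every mode is seen by $2p+1$ sensors. We ask how far this can be improved when only the stamps are false.

For bounded error, the answer is: very little. Only stable modes and certain modes at the origin can be exempted. When the redundancy is missing, however, the conversion to false data can lose a factor $t^{2/5}$. The reason is that no shift of the clock changes the height of a peak.

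**Related works:** The threshold $2p$ for false data is due to Fawzi et al. [5]. Nakahira and Mo [6] characterize bounded error by its detectability version. The estimators in [1], [2] address asynchronous sampling and offer no guarantee below the threshold.

For timing attacks, Delcourt and Le Boudec [4] characterize undetectable rank-one clock offsets in a static phasor model. Wakaiki et al. [7] bound the constant clock offsets that a linear controller tolerates. Sampling of a fixed signal at unknown locations is studied by Kumar [8] and Elhami et al. [9]. To our knowledge, no earlier work gives the optimal growth rate of the error under timing attacks.

We borrow three ideas. The lower bounds use Le Cam's two-point method [10], with the splitting of $2p$ sensors from [5]. The bounded case adapts the consistency argument familiar from [5], [6]. Reading a level from extreme observations is classical in non-regular estimation [11].

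Under the noise and sampling model of Assumption 1, our contributions are the following.

1. We construct an attack that imitates false-data injection using only a clock. It shows, for every plant, that the optimal error under a fixed positive shift budget is bounded or at least of order $t^{1/10}$.
2. For detectable non-resonant oscillatory plants, we design an estimator that attains this order with $2p+1$ sensors per *cluster*, in place of $2p+1$ per *mode*. The two bounds also match in their dependence on the shift budget.
3. For the same plants, a cluster of at most $2p$ sensors forces error at least of order $t^{1/6}$. The order is exactly $t^{1/2}$ if that cluster is decoupled from the rest of the plant.

*Notations:* We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on the model, on $p$ and on the confidence level. We write $a\asymp b$ if also $b\lesssim a$. Constants never depend on the time $t$, the shift budget $\varepsilon$ or the attack. Total variation distance is denoted by $\mathrm{TV}$, and $\mathrm i=\sqrt{-1}$. Distances on a torus are in the maximum norm.

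## II. Problem Formulation and Preliminaries

This section describes the plant, the attack and the error criterion.

### A. State estimation with asynchronous measurements

Consider
$$
dx(t)=Ax(t)\,dt+dw(t),\qquad x(0)\sim\mathcal N(0,\Sigma_0), \tag{1}
$$
where $x(t)\in\mathbb R^n$ and $w$ is a Wiener process with covariance $Qt$. Sensor $i\in\{1,\dots,m\}$ samples at its own times $t_1<t_2<\cdots$ and sends the triples $(i,t_k,y_k)$, where
$$
y_k=C_ix(t_k)+v_k\in\mathbb R,\qquad v_k\sim\mathcal N(0,R_i).
$$
We suppress the sensor index on $t_k,y_k,v_k$ and put $t_0=0$.

**Assumption 1.** We have $\Sigma_0\succ0$, $Q\succ0$ and $R_i>0$. The gaps $t_k-t_{k-1}$ have a density $\nu$ of bounded variation supported in $[0,T_{\max}]$. All gaps and measurement noises of all sensors, $x(0)$ and $w$ are mutually independent.

Gaps uniform on an interval are an example. Almost surely, such a schedule is non-pathological in the sense of [1]. The density $\nu$ is bounded, and so is the expected number of samples in any interval of length $T_{\max}$. Hence, for every function $h\ge0$,
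$$
\mathbb E\sum_{k\ge1}h(t_k)\lesssim\int_0^\infty h(s)\,ds. \tag{2}
$$

### B. Time-stamp manipulation

**Definition 1.** Let $p\ge1$ and $0\le\varepsilon\le1$. A $(p,\varepsilon)$-*attack* acts on a fixed set of at most $p$ sensors. It replaces each of their triples $(i,t_k,y_k)$ by $(i,s_k,y_k)$ with $|s_k-t_k|\le\varepsilon$. The stamps $s_k$ may depend measurably on all random variables of the model. For benign sensors, $s_k=t_k$.

This is manipulation (ii) of [1, Definition 1], with a bound on the shift.

### C. Secure estimation problem

An estimator $\hat x(t)$ is a measurable function of the set of triples with stamps at most $t$. It knows the model, $p$ and $\varepsilon$.

**Problem 1.** Fix $\beta\in(0,1/2)$. For $t\ge1$ and $\varepsilon\in[0,1]$, find the order of
$$
\mathcal E(t,\varepsilon)=\inf\Big\{r:\ \text{some estimator has }\sup_{(p,\varepsilon)\text{-attacks}}\mathbb P\big(\|\hat x(t)-x(t)\|>r\big)\le\beta\Big\}.
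$$

By Markov's inequality, a lower bound on $\mathcal E$ also bounds the worst-case root-mean-square error from below, up to a constant. The rate that will appear is
$$
\gamma=\gamma(t,\varepsilon)=1+\min\big\{t^{1/10},\,(\varepsilon^2t)^{1/6}\big\}.
$$

## III. Secure Estimation Design and Its Limits

We first classify the modes and describe the peaks of an output. We then give the estimator, and finally the main theorems with the attacks that establish their lower bounds.

### A. Preliminaries on modes and peaks

Let $\Pi_+$ and $\Pi_-$ be the spectral projections of $A$ for $\operatorname{Re}\lambda\ge0$ and $\operatorname{Re}\lambda<0$. Note that $\Pi_-x(t)$ has bounded second moment. Let $O_i$ be the observability matrix of $(A,C_i)$.

**Definition 2.** Sensor $i$ is *fast* if $C_iA\Pi_+\ne0$, and *slow* otherwise. An eigenvector $v$ of $A$ whose eigenvalue satisfies $\operatorname{Re}\lambda\ge0$ is *exposed* if $\{i:C_iv\neq0\}$ consists of at most $2p$ sensors, all of them fast.

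If $\lambda\ne0$, every sensor that sees $v$ is fast. Our general lower bound needs no assumption on $A$. The matching estimator needs the following one.

**Assumption 2.** The pair $(A,C)$ is detectable. The eigenvalues of $A$ with $\operatorname{Re}\lambda\ge0$ are simple and equal to $\pm\mathrm i\omega_1,\dots,\pm\mathrm i\omega_q$, where the $\omega_j\in(0,1]$ are linearly independent over $\mathbb Q$.

The bound $\omega_j\le1$ fixes the time unit. Thus $\varepsilon\le1$ allows shifts of up to one radian of the fastest oscillator.

For the rest of this subsection, let Assumption 2 hold. Choose eigenvectors with $A\mathsf v_j=\mathrm i\omega_j\mathsf v_j$, and write $\Pi_+x=\sum_j\operatorname{Re}(\zeta_j\mathsf v_j)$ with $\zeta\in\mathbb C^q$. Define
$$
\mathcal Q_i=\{j:C_i\mathsf v_j\ne0\},\qquad H_i\zeta=(C_i\mathsf v_j\,\zeta_j)_{j\in\mathcal Q_i}.
$$
Sensor $i$ is fast exactly when $\mathcal Q_i\neq\varnothing$.

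**Definition 3.** Join each fast sensor $i$ to the oscillators in $\mathcal Q_i$. A *cluster* is a connected component of this graph. Let $\Pi$ be the spectral projection onto its oscillators. The cluster is *isolated* if $\Pi Q(I-\Pi)^\top=0$ and $C_i=C_i\Pi$ for each of its sensors.

If $A$ has no stable modes and the oscillators are driven by independent noises, every cluster is isolated.

Fix a fast sensor $i$. Let $j$ range over $\mathcal Q_i$ and put $\omega=(\omega_j)_j$. For a complex vector $a=(a_j)_j$, define
$$
G_a(\theta)=\sum_j\operatorname{Re}(a_je^{\mathrm i\theta_j}),\qquad g_a(s)=G_a(s\omega),\qquad a^\tau=(a_je^{\mathrm i\omega_j\tau})_j .
$$
Then $C_ie^{As}\Pi_+x=g_{H_i\zeta}(s)$, and $a^\tau$ represents a time shift by $\tau$. We call the point $s\omega$ of the torus the *phase* of $s$.

Call $a$ *generic* if the numbers $\omega_j|a_j|$ are positive and distinct. In that case $G_a$ has a unique maximizer $\theta_a$. Its *ridge* is
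$$
Z(a)=\Big\{\theta_a+\theta:\ \|\theta\|_\infty<1,\ \sum_j\omega_j|a_j|\sin\theta_j=0\Big\}.
$$
The signal $g_a$ has a peak whenever its phase crosses the ridge.

**Definition 4.** A finite set $\mathcal U\subset\mathbb R$ is $(\rho,\delta)$-*rich* for $a$ if:

- every point of the torus is within $\rho$ of the phase of some $u\in\mathcal U$; and
- every point of $Z(a)$ is within $\rho$ of the phase of some $u\in\mathcal U$ with $|g_a'(u)|\le\delta$.

The next lemma says that rich samples determine the signal up to a time shift, with an accuracy that can be much finer than that of the stamps.

**Lemma 1.** For every compact set $\mathcal A$ of generic vectors there are $\rho\in(0,1/2]$ and $c$ with the following property. Let $a,\tilde a\in\mathcal A$, $\varepsilon\in[0,1]$ and $0<\delta\le\rho$. Suppose that $\{u_k\}$ is $(\rho,\delta)$-rich for $a$, that $\{\tilde u_k\}$ is $(\rho,\delta)$-rich for $\tilde a$, and that
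$$
|u_k-\tilde u_k|\le2\varepsilon,\qquad |g_a(u_k)-g_{\tilde a}(\tilde u_k)|\le E\qquad\text{for all }k.
$$
Then
$$
\|\tilde a-a\|\le c\,(E+\varepsilon), \tag{3}
$$
$$
\min_{|\tau|\le3}\|\tilde a^\tau-a\|\le c\,\big(E+\delta\min\{\delta,\varepsilon\}\big). \tag{4}
$$

*Proof.* See Appendix A. ∎

**Lemma 2.** Let Assumptions 1 and 2 hold, let $\mathcal A$ be as above, and let $\rho,\beta'\in(0,1/2]$. There are $K_2>0$ and $K_1\ge K_2/\rho$ such that, for $a\in\mathcal A$ and $K_1\le L\le t$, the set
$$
\{t_k-t:\ t-L+1\le t_k\le t-1\}
$$
is $(\rho,K_2/L)$-rich for $a$ with probability at least $1-\beta'$.

*Proof.* See Appendix B. ∎

### B. Secure estimation with asynchronous measurements

The estimator searches for a state that passes two tests. The first is defined for every plant. Put $T_0=(n+1)T_{\max}+2$.

**Stamp test.** A vector $\hat x$ passes if $\|\Pi_-\hat x\|\le K_0$ and, after at most $p$ fast sensors are discarded, all remaining triples with $s_k\in[t-T_0,t]$ satisfy
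$$
|y_k-C_ie^{A(s_k-t)}\hat x|\le K_0 .
$$

**Lemma 3.** Under Assumption 1 there is a constant $K_0$ such that, for every attack and $t\ge T_0$, the following holds with probability at least $1-\beta/2$. The state $x(t)$ passes the stamp test. Moreover, for every $\hat x$ that passes,
$$
\|O_i(\hat x-x(t))\|\lesssim1
$$
for all $i$ outside a set of at most $2p$ fast sensors.

*Proof.* See Appendix C. ∎

The second test requires Assumption 2. For $t\ge1$, the Gaussian vector $\zeta(t)/\sqrt t$ has covariance bounded above and below. Non-generic vectors form a closed null set. Hence there is a compact set $\mathcal G\subset\mathbb C^q$, independent of $t$, such that:

- $H_i\mathcal G$ consists of generic vectors for every fast sensor $i$;
- $\mathbb P(\zeta(t)/\sqrt t\in\mathcal G)\ge1-\beta/6$.

Let $\rho$ be the smallest of the values given by Lemma 1 for the sets $H_i\mathcal G$. Take $K_1,K_2$ for which Lemma 2 holds for all these sets with $\beta'=\beta/(6m)$. Put
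$$
L=K_1\gamma^2,\qquad\delta=K_2/L .
$$

**Peak test.** Let $\hat\zeta$ be the modal coordinates of $\hat x$. The vector $\hat x$ passes if $\hat\zeta/\sqrt t\in\mathcal G$ and the following holds for every fast sensor, with $\tilde a=H_i\hat\zeta/\sqrt t$. Its triples with $s_k\in[t-L,t]$ can be assigned times $\tilde u_k$ such that
$$
|\tilde u_k-(s_k-t)|\le\varepsilon,\qquad |y_k-\sqrt t\,g_{\tilde a}(\tilde u_k)|\le K_3\sqrt L,
$$
and $\{\tilde u_k\}$ is $(\rho,\delta)$-rich for $\tilde a$. The constant $K_3$ is fixed in the proof of Theorem 2.

> **Algorithm 1. Estimation under time-stamp manipulation**
> 1. If $t<\max\{T_0,L+1\}$, return $0$.
> 2. Otherwise, return a vector that passes both tests.
> 3. If there is none, return $0$.

Both tests are closed conditions, so the choice can be made measurably. We make no claim about computational cost.

### C. Main result

**Theorem 1 (gap in the growth rate).** Suppose Assumption 1 holds.

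(a) If no eigenvector is exposed, then $\mathcal E(t,\varepsilon)\asymp1$.

(b) If some eigenvector is exposed, then $\mathcal E(t,\varepsilon)\gtrsim\gamma(t,\varepsilon)$. This remains true for attacks that depend causally on the state, preserve the order of each sensor's samples, and shift stamps by at most $\min\{\varepsilon,t^{-1/5}\}$.

**Theorem 2 (oscillatory plants).** Suppose Assumptions 1 and 2 hold, and some oscillator is seen by at most $2p$ sensors.

(a) If every cluster has at least $2p+1$ sensors, then
$$
\mathcal E(t,\varepsilon)\asymp1+\min\big\{t^{1/10},(\varepsilon^2t)^{1/6}\big\}.
$$

(b) If some cluster has at most $2p$ sensors, then
$$
1+\min\big\{t^{1/6},\varepsilon\sqrt t\big\}\lesssim\mathcal E(t,\varepsilon)\lesssim1+\varepsilon\sqrt t .
$$
If some such cluster is isolated, then $\mathcal E(t,\varepsilon)\asymp1+\varepsilon\sqrt t$.

Algorithm 1 attains both upper bounds.

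**Remark 1.** Fix $\varepsilon>0$, and let Assumptions 1 and 2 hold with all clusters isolated. Then the optimal error has order $1$, $t^{1/10}$ or $t^{1/2}$, and the graph decides which. If there are clusters with at most $2p$ sensors but none of them is isolated, we do not determine the exact order.

**Remark 2.** The exponent has a short explanation. The outputs have amplitude $\sqrt t$. During $L$ time units, the process noise hides a drift of size $\sqrt L$. In the same period some sample falls within about $1/L$ of a peak, and gives its height to within $\sqrt t/L^2$ whatever the stamp says. The two errors balance at $L=t^{1/5}$.

The lower bounds rest on two facts:

1. Two trajectories cannot be told apart if a gentle change of clocks nearly matches their outputs.
2. Away from the turning points of an output, a gentle change of clock can add a prescribed signal.

A *clock* is a Lipschitz bijection $\psi$ of $[0,\infty)$ with $\frac12\le\psi'\le2$ almost everywhere and $|\psi(s)-s|\le\varepsilon$. It defines the order-preserving attack $s_k=\psi^{-1}(t_k)$. For signals $y,\tilde y$, put
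$$
D(\psi;y,\tilde y)=\int_0^\infty|\psi'-1|\,ds+\Big(\int_0^t\min\big\{1,|y(\psi(s))-\tilde y(s)|^2\big\}\,ds\Big)^{1/2}.
$$

**Lemma 4.** Under Assumption 1 there is a constant $\kappa_0>0$ with the following property. Let $x$ solve (1), and let $\tilde x$ be a continuous process on the same probability space. Let $\mathcal K_1,\mathcal K_2$ be disjoint sets of at most $p$ sensors each, with clocks $\psi_i[\cdot]$ that depend measurably on a trajectory. Put
$$
D_i=\begin{cases}D(\psi_i[x];C_ix,C_i\tilde x),&i\in\mathcal K_1,\\ D(\psi_i[\tilde x];C_i\tilde x,C_ix),&i\in\mathcal K_2,\\ D(\mathrm{id};C_ix,C_i\tilde x),&\text{otherwise.}\end{cases}
$$
If
$$
\mathrm{TV}(\operatorname{law}x,\operatorname{law}\tilde x),\qquad \max_i\mathbb E\min\{1,D_i\},\qquad \mathbb P\big(\|x(t)-\tilde x(t)\|\le2r\big)
$$
are all at most $\kappa_0$, then $\mathcal E(t,\varepsilon)\ge r$.

*Proof.* See Appendix D. ∎

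We mostly take $\tilde x=x+z$, where $z$ is absolutely continuous, vanishes on $[0,t_*]$, and is determined by $x(t_*)$. Conditioning on the path up to $t_*$, the Cameron–Martin formula and Pinsker's inequality give
$$
\mathrm{TV}(\operatorname{law}x,\operatorname{law}\tilde x)\lesssim\Big(\mathbb E\int_0^\infty\|\dot z-Az\|^2ds\Big)^{1/2}. \tag{5}
$$
Since $\tilde x(t_*)=x(t_*)$, the variable $D_i$ for $i\in\mathcal K_2$ is a function of $\tilde x$ alone. Replacing the law of $\tilde x$ by that of $x$ changes $\mathbb E\min\{1,D_i\}$ by at most the distance in (5). It therefore suffices to find clocks that make $\mathbb E\,D(\psi;C_ix,C_ix\pm C_iz)$ small, for each sign.

The second fact is the following theorem.

**Theorem 3 (a clock imitates false data).** Suppose Assumption 1 holds and sensor $i$ is fast. Let $J=[s_0,s_0+1]$ with $s_0\ge t/2$, and let $0<\delta\le\varepsilon$ and $M>0$. Let $b\in C^1(J)$ be deterministic, with $|b|,|b'|\le M$. Then there is a clock $\psi$, determined by $x(s_0)$ and equal to the identity outside $J$, such that $|\psi(s)-s|\le\delta$ and
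$$
\mathbb E\int_J\Big(|\psi'-1|+\min\big\{1,|C_ix(\psi(s))-C_ix(s)-b(s)|^2\big\}\Big)ds\lesssim\delta+\frac{M}{\delta\sqrt t}.
$$

*Proof.* Put $f(s)=C_ie^{A(s-s_0)}x(s_0)$ and $\Sigma=\operatorname{Cov}x(s_0)$. Let $V=\|C_iA\Sigma^{1/2}\|$.

*Step 1: the size of $f'$ and $f''$.* Since $\Sigma_0,Q\succ0$, every row vector $\ell$ satisfies
$$
\|\ell\Sigma^{1/2}\|^2\asymp\|\ell e^{As_0}\|^2+\int_0^{s_0}\|\ell e^{Au}\|^2du . \tag{6}
$$
Hence $\|\ell F\Sigma^{1/2}\|\lesssim\|F\|\,\|\ell\Sigma^{1/2}\|$ whenever $F$ commutes with $A$. Write $x(s_0)=\Sigma^{1/2}\xi$ with $\xi$ standard normal. It follows that, on $J$, $f'(s)$ has standard deviation $\asymp V$, and
$$
|f''|\le B:=c_1V\|\xi\|
$$
for a constant $c_1$.

Since $C_iA\Pi_+\neq0$, there is a complex polynomial $P$ such that $C_iAP(A)$ is a left eigenvector with $\operatorname{Re}\lambda\ge0$. Thus $\|C_iAe^{Au}\|\gtrsim\|C_iAP(A)e^{Au}\|\gtrsim1$ for $u\ge0$. By (6), $V\gtrsim\sqrt t$.

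*Step 2: the clock.* Define
$$
\Gamma=4(M/\delta+B\delta),\qquad S=\partial J\cup\{s\in J:|f'(s)|\le\Gamma\},\qquad\chi(s)=\min\{1,\operatorname{dist}(s,S)/\delta\}.
$$
Put $\psi(s)=s$ on $S$. On each component of $J\setminus S$ we have $|f'|>\Gamma$ and $|\chi b|\le\Gamma\operatorname{dist}(s,S)/4$. Therefore
$$
f(\psi(s))=f(s)+\chi(s)b(s)
$$
has a unique solution $\psi(s)$ in the same component, and $|\psi(s)-s|\le\delta\chi(s)/4$. Almost everywhere on the component,
$$
\psi'(s)-1=\frac{f'(s)-f'(\psi(s))+(\chi b)'(s)}{f'(\psi(s))}. \tag{7}
$$
The numerator has modulus at most $B\delta/4+2M/\delta\le\Gamma/2$. So $|\psi'-1|\le1/2$, and $\psi$ is a clock.

*Step 3: the exceptional times.* Let $\mathcal N$ be the set of $s\in J$ with $|f'(s)|\le2\Gamma$ or $\operatorname{dist}(s,\partial J)\le\delta$. For fixed $s$, rotate $\xi$ so that $f'(s)$ is a multiple of $\xi_1$. Then
$$
\mathbb P(|f'(s)|\le2\Gamma)\le\mathbb P\Big(|\xi_1|\le\frac{cM}{\delta V}\Big)+\mathbb P\big(|\xi_1|\le c\delta\|\xi\|\big)\lesssim\frac M{\delta V}+\delta .
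$$
The integrand of the theorem is at most $3/2$. So $\mathcal N$ contributes no more than the claimed order.

*Step 4: the other times.* Let $s\in J\setminus\mathcal N$. Since $B\delta\le\Gamma/4$, we have $|f'|\ge|f'(s)|/2>\Gamma$ on $[s-\delta,s+\delta]$. Hence $\chi=1$ near $s$, and $|\psi(s)-s|\le2M/|f'(s)|$. By (7),
$$
|\psi'(s)-1|\le\frac{4BM}{f'(s)^2}+\delta .
$$
Now $B\lesssim|f'(s)|+V\|(\xi_2,\dots,\xi_n)\|$, and the last term is independent of $f'(s)$. The density of $f'(s)$ is $\lesssim1/V$. Therefore
$$
\mathbb E\Big[\frac{BM}{f'(s)^2};\ |f'(s)|>\frac M\delta\Big]\lesssim\delta+M\int_{M/\delta}^\infty\frac{du}{u^2}=2\delta .
$$
Finally, for $s\notin\mathcal N$ the mismatch $C_ix(\psi(s))-C_ix(s)-b(s)$ is the increment of $C_ix-f$ between $s$ and $\psi(s)$. On $J$, this process is independent of $x(s_0)$. Its increments over intervals of length at most $\delta$ have second moment $\lesssim\delta$. Integrating over $s$ finishes the proof. ∎

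We can now prove the main theorems. In both proofs, $\kappa\in(0,1/4]$ is a small constant. The constants in $O(\cdot)$ do not depend on $\kappa$, which is fixed last so that Lemma 4 applies.

**Proof of Theorem 1.**

*A constant lower bound.* Let $z$ vanish up to time $t-\kappa$, grow linearly to a fixed vector of norm $\kappa$ at time $t$, and obey $\dot z=Az$ afterwards. Take $\mathcal K_1=\mathcal K_2=\varnothing$. The distance (5) is $O(\sqrt\kappa)$, and $D_i\le\sqrt\kappa$. Lemma 4 gives $\mathcal E\gtrsim1$ for every plant.

*Part (a).* For $t<T_0$, return $0$. Otherwise return a vector that passes the stamp test, if there is one. Let $\mathcal K$ be a set of at most $2p$ fast sensors. The subspace
$$
\{d:\ \Pi_-d=0,\ O_id=0\text{ for all }i\notin\mathcal K\}
$$
is $A$-invariant. If it were nonzero, its complexification would contain an exposed eigenvector. Hence
$$
\|d\|\lesssim\|\Pi_-d\|+\sum_{i\notin\mathcal K}\|O_id\|\qquad\text{for all }d.
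$$
Apply this to $d=\hat x-x(t)$. On the event of Lemma 3, $\|\Pi_-d\|\le2K_0$ and the sum is bounded for a suitable $\mathcal K$. So $\mathcal E\lesssim1$.

*Part (b).* Let $v$ be an exposed unit eigenvector with eigenvalue $\lambda$, scaled so that $\operatorname{Re}v\ne0$. Split the sensors that see $v$ into $\mathcal K_1$ and $\mathcal K_2$. Put
$$
\delta=\min\{\varepsilon,t^{-1/5}\},\qquad\Lambda=(\delta^2t)^{1/3},\qquad L=\lfloor\kappa\Lambda\rfloor .
$$
Then $\gamma=1+\sqrt\Lambda$ and $\Lambda\le t^{1/5}$. If $L=0$, the constant lower bound suffices. Otherwise define
$$
z(s)=\frac{\kappa}{\sqrt L}\,(s-t+L)_+\operatorname{Re}\big(e^{\lambda(s-t)}v\big)\qquad(s\le t),
$$
and let $\dot z=Az$ afterwards. Since $\operatorname{Re}\lambda\ge0$, we have $\int\|\dot z-Az\|^2\le\kappa^2$. Also $C_iz=0$ for $i\notin\mathcal K_1\cup\mathcal K_2$.

The other sensors are fast. Apply Theorem 3 on each of the $L$ unit intervals of $[t-L,t]$, with $b=\pm C_iz$ and $M=O(\kappa\sqrt L)$, and concatenate the clocks. The bounds add up to a constant times
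$$
L\delta+\frac{\kappa L^{3/2}}{\delta\sqrt t}\le\kappa\Lambda\delta+\kappa\,\frac{\Lambda^{3/2}}{\delta\sqrt t}\le2\kappa .
$$
Thus $\mathbb E\,D(\psi;C_ix,C_ix\pm C_iz)=O(\sqrt\kappa)$. Lemma 4 gives $\mathcal E\ge\|z(t)\|/3\gtrsim\sqrt\Lambda$.

On each unit interval, the clock depends only on the state at its left endpoint. So the attack is causal. It preserves order and shifts stamps by at most $\delta$. ∎

**Proof of Theorem 2.** The lower bound in (a) follows from Theorem 1(b).

*Upper bounds.* Let $L$ and $\delta$ be as in Section III-B. Since $L\lesssim t^{1/5}$, step 1 of Algorithm 1 applies only for bounded $t$, where its error is $\lesssim1$ at the required confidence. Assume that it does not apply.

For a fast sensor, put $a=H_i\zeta(t)/\sqrt t$ and $u_k=t_k-t$. Then
$$
y_k-\sqrt t\,g_a(u_k)=v_k+C_i\Pi_-x(t_k)+C_i\Pi_+\big(x(t_k)-e^{Au_k}x(t)\big).
$$
Consider the samples with $t_k\in[t-L-1,t+1]$. By (2), the squares of the first two terms have expected sum $\lesssim L$. The process $e^{-As}\Pi_+x(s)$ is a martingale with bounded variance rate. By Doob's inequality, the largest square of the third term also has expectation $\lesssim L$. Choose $K_3$ so that all these residuals, for all fast sensors, are at most $K_3\sqrt L$ with probability at least $1-\beta/6$.

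The sampling times are independent of $\zeta(t)$, and all samples in Lemma 2 receive stamps in $[t-L,t]$. So, with probability at least $1-\beta$, the conclusion of Lemma 3 holds and $x(t)$ passes the peak test with the true times $u_k$. We work on this event. Let $\hat x$ be the output. Then $\|\Pi_-(\hat x-x(t))\|\le2K_0$, and Lemma 1 applies to each fast sensor with $E=2K_3\sqrt{L/t}$.

By detectability, every oscillator is seen by some sensor. So (3) gives
$$
\|\hat x-x(t)\|\lesssim\gamma+\varepsilon\sqrt t\lesssim1+\varepsilon\sqrt t,
$$
which is the upper bound in (b).

For (a), inequality (4) gives shifts $|\tau_i|\le3$ such that, for all $j\in\mathcal Q_i$,
$$
|\hat\zeta_je^{\mathrm i\omega_j\tau_i}-\zeta_j(t)|\lesssim\gamma+\sqrt t\,\gamma^{-2}\min\{\gamma^{-2},\varepsilon\}\lesssim\gamma . \tag{8}
$$
The last step holds because $\sqrt t\le\gamma^5$ or $\varepsilon\sqrt t\le\gamma^3$.

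Call oscillator $j$ *accurate* if $|\hat\zeta_j-\zeta_j(t)|\lesssim\gamma$. Each cluster has a sensor outside the exceptional set of Lemma 3, and so contains an accurate oscillator.

Suppose that $j\in\mathcal Q_i$ is accurate. Since $|\hat\zeta_j|\asymp\sqrt t$ and $|\omega_j\tau_i|\le3$, (8) gives $\sqrt t\,|\tau_i|\lesssim\gamma$. Using (8) again, every oscillator in $\mathcal Q_i$ is accurate. After at most $m$ repetitions, the whole cluster is accurate. This proves (a).

*Lower bound in (b).* We may assume $\varepsilon>0$. Split the sensors of a small cluster into $\mathcal K_1$ and $\mathcal K_2$, and let $\Pi$ be its projection. For these sensors $C_i\Pi_+=C_i\Pi$. For all others $C_i\Pi=0$. Put
$$
L=\tfrac12t^{1/3},\qquad t_*=t-L,\qquad\tau=\kappa\min\{\varepsilon,t^{-1/3}\},
$$
$$
h(s)=\tau\min\{1,(s-t_*)_+/L\},\qquad X(s)=e^{A(s-t_*)}\Pi x(t_*),\qquad z=hAX .
$$
Then $\dot z-Az=h'AX$, so the expectation in (5) is $O(\tau^2t/L)=O(\kappa^2)$.

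Use the clocks $\psi(s)=s\pm h(s)$, for which $\int|\psi'-1|=\tau$. On $[t_*,t]$, the mismatch $C_ix(s\pm h)-C_ix(s)\mp C_iz(s)$ has two parts:

- A Taylor remainder of $C_iX$, with second moment $O(t\tau^4)$.
- An increment of $C_i(x-X)$ over an interval of length at most $\tau$. The drift $C_iA\Pi_-x+C_iA(\Pi x-X)$ has second moment $O(L)$. So the increment has second moment $O(L\tau^2+\tau)$.

The expected integral of the squared mismatch is thus $O(Lt\tau^4+L^2\tau^2+L\tau)=O(\kappa)$. Except with probability $\kappa_0$, we have $\|z(t)\|\gtrsim\tau\sqrt t$. Lemma 4 gives $\mathcal E\gtrsim\min\{t^{1/6},\varepsilon\sqrt t\}$.

*An isolated cluster.* Now let $\tau=\kappa\varepsilon$ and
$$
\tilde x(s)=\Pi x(s+\tau)+(I-\Pi)x(s).
$$
The noises $\Pi w$ and $(I-\Pi)w$ are independent. So $\tilde x$ obeys the differential equation in (1), driven by a Wiener process with the same covariance that is independent of $\tilde x(0)$. The vector $\tilde x(0)$ is centered Gaussian, and its covariance tends to $\Sigma_0$ as $\tau\to0$. Hence $\mathrm{TV}(\operatorname{law}x,\operatorname{law}\tilde x)\to0$ as $\kappa\to0$.

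Use $\psi(s)=s+\min\{s,\tau\}$ on $\mathcal K_1$ and $\psi^{-1}$ on $\mathcal K_2$. Since $C_i=C_i\Pi$ on the cluster, all mismatches vanish for $s\ge2\tau$. So $D_i\le\tau+\sqrt{2\tau}$.

Finally, $\tilde x(t)-x(t)$ is $(e^{A\tau}-I)\Pi x(t)$ plus independent Gaussian noise. Its norm is $\gtrsim\tau\sqrt t$ except with probability $\kappa_0$. Lemma 4 gives $\mathcal E\gtrsim\varepsilon\sqrt t$. ∎

## IV. Example

Take $m\ge3$ sensors and $m+1$ undamped oscillators, with $\Sigma_0=Q=I$ in modal coordinates. Let $\omega_j$ be the inverse square root of the $j$-th prime. Let sensor $i$ measure
$$
C_ix=\operatorname{Re}(\zeta_i+\zeta_{i+1}).
$$
No oscillator is seen by three sensors, so the redundancy condition of [1], [2] fails for every $p\ge1$.

Oscillator 1 is seen only by sensor 1. An attacker who replaces the values of that sensor by zeros makes $\zeta_1(t)$ independent of the data. This forces error of order $\sqrt t$.

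The chain forms a single isolated cluster. Together with Theorem 2, this gives the following optimal orders.

| Attack | Optimal error |
|---|---|
| False values on one sensor | $\sqrt t$ |
| False stamps on $p$ sensors, $1\le p<m/2$ | $1+\min\{t^{1/10},(\varepsilon^2t)^{1/6}\}$ |
| False stamps on $p\ge m/2$ sensors | $1+\varepsilon\sqrt t$ |

With an honest majority, tighter synchronization does not improve the order of the error until $\varepsilon$ falls below $t^{-1/5}$. The error is bounded exactly when $\varepsilon=O(t^{-1/2})$.

## Appendix

### A. Proof of Lemma 1

Constants in this proof may depend on $\mathcal A$. We have $|g_{\tilde a-a}(u_k)|\lesssim E+\varepsilon$ for all $k$. Since the phases are $\rho$-dense,
$$
\max_k|g_{\tilde a-a}(u_k)|\ge(1-\rho)\sum_j|\tilde a_j-a_j| .
$$
This proves (3) for every $\rho\le1/2$.

Suppose that (4) fails for every choice of $\rho$ and $c$. Then there is a sequence of instances, indexed by $N$, with $\delta_N\le\rho_N\to0$ and
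$$
d_N:=\min_{|\tau|\le3}\|\tilde a_N^\tau-a_N\|>N\eta_N,\qquad\eta_N:=E_N+\delta_N\min\{\delta_N,\varepsilon_N\}.
$$
In particular, $E_N\to0$. Pass to a subsequence with $a_N\to a$ and $\tilde a_N\to\tilde a$.

*Step 1: the limits differ by a time shift.* The phases become dense. So for every $\theta$ there is $|s|\le2$ with
$$
G_{\tilde a}(\theta+s\omega)=G_a(\theta), \tag{9}
$$
and the same holds with $a$ and $\tilde a$ exchanged. The two functions therefore have the same maximum, and $\theta_{\tilde a}=\theta_a+\tau\omega$ for some $|\tau|\le2$.

Put $\bar a=\tilde a^\tau$, and move the origin of the torus to $\theta_a$. Then
$$
G_a=\sum_jr_j\cos\theta_j,\qquad G_{\bar a}=\sum_j\bar r_j\cos\theta_j,\qquad\sum_jr_j=\sum_j\bar r_j,
$$
with $r_j,\bar r_j>0$. Property (9) holds for the pair $(a,\bar a)$, in both directions, with $|s|\le4$. We claim that $r=\bar r$. This is clear for one oscillator, so assume there are at least two.

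Define $P_a(\theta)=\max_{|s|\le5}G_a(\theta+s\omega)$. At $\theta=0$ the only maximizer is $s=0$, because $5<2\pi$, and it is nondegenerate. So for $\theta$ near $0$ the maximizer is unique and smooth in $\theta$. It is the unique small $s$ with $\theta+s\omega\in Z(a)$, and there $\nabla P_a(\theta)=\nabla G_a(\theta+s\omega)$. The same is true for $\bar a$. Applying (9) at these maximizers gives $P_a=P_{\bar a}$ near $0$.

Let $\xi\perp\omega$ be small, and put $\theta_j=\arcsin(\xi_j/r_j)$. Then $\theta\in Z(a)$ and $\nabla P_a(\theta)=-\xi$. Since $\nabla P_{\bar a}(\theta)=-\xi$ as well, some small $s$ satisfies $\theta_j+s\omega_j=\arcsin(\xi_j/\bar r_j)$ for all $j$. Taking the inner product with $\xi$ gives
$$
\sum_j\xi_j\arcsin(\xi_j/r_j)=\sum_j\xi_j\arcsin(\xi_j/\bar r_j).
$$
Fix $j\ne l$, and take
$$
\xi_j=u/\omega_j,\qquad\xi_l=-u/\omega_l,\qquad\text{all other entries }0. \tag{10}
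$$
Write $\mu_j=\omega_jr_j$ and $\bar\mu_j=\omega_j\bar r_j$. Comparing Taylor coefficients in $u$ yields
$$
\omega_j^{-1}\mu_j^{-k}+\omega_l^{-1}\mu_l^{-k}=\omega_j^{-1}\bar\mu_j^{-k}+\omega_l^{-1}\bar\mu_l^{-k}\qquad\text{for all odd }k\ge1 .
$$
Geometric sequences with distinct ratios are linearly independent, and $\mu_j\ne\mu_l$. So $\{\bar\mu_j,\bar\mu_l\}=\{\mu_j,\mu_l\}$, with matching weights. As $\omega_j\ne\omega_l$, it follows that $\bar\mu_j=\mu_j$. Hence $\bar a=a$.

*Step 2: alignment.* Let $\tau_N$ attain $d_N$, and put $\bar a_N=\tilde a_N^{\tau_N}$. By Step 1, $d_N\to0$ and $\bar a_N\to a$. Since $a^s\ne a$ for $0<|s|\le5$, we have $\tau_N\to\tau$. So $\tau_N$ is eventually an interior minimizer.

Along a subsequence, $(\bar a_N-a_N)/d_N$ converges to a unit vector $b$. The first-order condition for $\tau_N$ shows that $b$ is orthogonal to $(\mathrm i\omega_ja_j)_j$ in the real inner product. Moreover, by (3),
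$$
|\tau_N|\lesssim\|\bar a_N-\tilde a_N\|\le2\|\tilde a_N-a_N\|\lesssim E_N+\varepsilon_N .
$$
The times $\bar u_k=\tilde u_k-\tau_N$ are rich for $\bar a_N$. They satisfy
$$
|g_{\bar a_N}(\bar u_k)-g_{a_N}(u_k)|\le E_N,\qquad|\bar u_k-u_k|\le\min\{5,\,c(E_N+\varepsilon_N)\}.
$$

*Step 3: $G_b$ vanishes on the ridge near $0$.* Fix $\theta\in Z(a)$ near $0$. By the implicit function theorem, it is a limit of points of $Z(a_N)$. Richness gives a sample $u=u_{k(N)}$ with $u\omega\to\theta$ and $|g_{a_N}'(u)|\le\delta_N$. Let $\bar u=\bar u_{k(N)}$ and $\Delta_N=\bar u-u$.

Any limit point $s$ of $\Delta_N$ satisfies $|s|\le5$ and $G_a(\theta+s\omega)=G_a(\theta)=P_a(\theta)$. So $\Delta_N\to0$. For large $N$, therefore, $g_{a_N}''$ is below a negative constant between $u$ and $\bar u$. This gives
$$
g_{a_N}(\bar u)-g_{a_N}(u)\le\delta_N|\Delta_N|-c\Delta_N^2\lesssim\min\{\delta_N^2,\ \delta_N(E_N+\varepsilon_N)\}\lesssim\eta_N .
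$$
Consequently $g_{\bar a_N}(\bar u)-g_{a_N}(\bar u)\ge-c'\eta_N$. Dividing by $d_N$ and passing to the limit gives $G_b(\theta)\ge0$. Exchanging the roles of $a_N$ and $\bar a_N$ gives $G_b(\theta)\le0$.

*Step 4: contradiction.* Write $G_b=\sum_j(\alpha_j\cos\theta_j+\alpha_j'\sin\theta_j)$. The ridge is symmetric under $\theta\mapsto-\theta$, so the even and odd parts vanish on it separately. For all small $\xi\perp\omega$, this means
$$
\sum_j\alpha_j'\xi_j/r_j=0,\qquad\sum_j\alpha_j\sqrt{1-\xi_j^2/r_j^2}=0 .
$$
The first identity makes $\alpha'$ proportional to $(\omega_jr_j)_j$. The second gives $\alpha=0$. For one oscillator, this follows by taking $\xi=0$. Otherwise use (10). The coefficients of $u^2$ and $u^4$ give
$$
\alpha_j\mu_j^{-2}+\alpha_l\mu_l^{-2}=\alpha_j\mu_j^{-4}+\alpha_l\mu_l^{-4}=0,
$$
and $\mu_j\ne\mu_l$ forces $\alpha_j=\alpha_l=0$.

Thus $b$ is a real multiple of $(\mathrm i\omega_ja_j)_j$. By Step 2, it is also a unit vector orthogonal to that vector. This is a contradiction. ∎

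### B. Proof of Lemma 2

Having bounded variation, $\nu$ is bounded below by a positive constant on some interval $(\alpha,\alpha+h)$. Choose $N$ with $Nh>T_{\max}+3$. The $N$-fold convolution of $\nu$ is then bounded below on $[N\alpha+1,N\alpha+T_{\max}+2]$. Put $T_1=N\alpha+T_{\max}+1$.

The first sample after a time $s\ge0$ lies in $(s,s+T_{\max}]$. Consider the $N$-th sample after that one. Given the samples up to $s$, it falls in any interval $J\subset[s+T_1,s+T_1+1]$ with probability at least $c|J|$. Hence, if $l$ intervals of length $\ell\le1$ lie in $[T_1,\infty)$ at mutual distances at least $T_1$, then
$$
\mathbb P(\text{none contains a sample})\le e^{-c\ell l}. \tag{11}
$$

Now measure time relative to $t$, and fix $\theta\in Z(a)$. At phases within $1/4$ of the ridge, $g_a''$ is below a negative constant, uniformly on $\mathcal A$. So a time whose phase is within a small $\rho'$ of $\theta$ lies within $O(\rho')$ of a zero of $g_a'$.

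By Kronecker's theorem, all sufficiently long segments of the flow $s\mapsto s\omega$ are $\rho'$-dense in the torus. So there is $T_2$, independent of $a$ and $\theta$, such that every interval of length $T_2$ contains a zero of $g_a'$ with phase within $\rho/4$ of $\theta$.

Let $\delta=K_2/L\le\rho$. Around each such zero is an interval of length $\asymp\delta$ on which $|g_a'|\le\delta$ and the phase is within $\rho/2$ of $\theta$. Once $L$ exceeds a constant, the window contains $\gtrsim L$ of these intervals that meet the conditions of (11). All of them are empty with probability at most $e^{-c'K_2}$, where $c'$ does not depend on $K_2$.

Take a union bound over a $\rho/2$-net of $Z(a)$, whose size is bounded independently of $a$. Do the same for a net of the torus, without the condition on $g_a'$. Choosing $K_2$ large, and then $K_1$ large, proves the lemma. ∎

### C. Proof of Lemma 3

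For $t_k\in[t-T_0-1,t+1]$, the variables $y_k-C_ie^{A(t_k-t)}x(t)$ have bounded conditional second moments given the sampling times. By (2), so does their maximum after averaging over those times. For a slow sensor,
$$
C_ie^{As}d=C_i\Pi_+d+C_ie^{As}\Pi_-d\qquad\text{for all }s,d. \tag{12}
$$
Replacing $t_k$ by $s_k$ therefore changes its residual by $O(\|\Pi_-x(t)\|)$. So, for large $K_0$, the state $x(t)$ passes with probability at least $1-\beta/4$, with the corrupted fast sensors discarded.

The functions $s\mapsto C_ie^{As}d$ form a space of analytic functions of dimension at most $n$, on which $\|O_id\|$ is a norm. Evaluation at $n$ points is injective on this space, except on a null set of $n$-tuples. Indeed, a maximal minor of the evaluation matrix is a nonzero analytic function.

The first $n$ samples after $t-T_0$ lie in $[t-T_0,t]$. By (2), their joint density is bounded uniformly in $t$. So, with probability at least $1-\beta/4$,
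$$
\|O_id\|\lesssim\max_{t_k\in[t-T_0,t]}|C_ie^{A(t_k-t)}d|\qquad\text{for all }i,d. \tag{13}
$$

Suppose both events occur. Let $\hat x$ pass, and put $d=\hat x-x(t)$. Then $\|\Pi_-d\|\le2K_0$. Exclude the corrupted fast sensors and those discarded for $\hat x$, at most $2p$ in all. Every other sensor satisfies $|C_ie^{A(s_k-t)}d|\le2K_0$ at its stamps in the window.

If such a sensor is fast, it is benign, and (13) applies. If it is slow, it has a sample in $[t-T_0+1,t-1]$, and hence a stamp in the window. Then (12) bounds $C_i\Pi_+d$, and with it $O_id$. ∎

### D. Proof of Lemma 4

Fix a sensor, a clock $\psi$ and deterministic continuous signals $y,\tilde y$. Compare two streams, restricted to stamps at most $t$: noisy samples of $y$ stamped by $\psi^{-1}$, and noisy samples of $\tilde y$ stamped honestly. We first show that their laws satisfy
$$
\mathrm{TV}\lesssim D(\psi;y,\tilde y). \tag{14}
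$$

Both stamp sequences are Markov chains started at $0$. Their transition densities from $u$ are
$$
\nu(\psi(s)-\psi(u))\,\psi'(s)\qquad\text{and}\qquad\nu(s-u).
$$
Both vanish outside $[u,u+2T_{\max}]$. Put $W(u)=\int_u^{u+2T_{\max}}|\psi'-1|$. On this interval, the two arguments of $\nu$ differ by at most $W(u)$. Let $|d\nu|$ be the variation measure of $\nu$. The $L^1$ distance between the densities is at most
$$
\|\nu\|_\infty W(u)+\int|d\nu|\big([s-W(u),s+W(u)]\big)\,ds\lesssim W(u).
$$
Couple the chains maximally at each step. By (2), the probability that they ever separate is at most a constant times
$$
W(0)+\mathbb E\sum_{k\ge1}W(t_k)\lesssim\int_0^\infty|\psi'-1| .
$$

Given equal stamps $t_k$, the values in each stream are independent Gaussians of variance $R_i$. Their means differ by $\Delta(t_k)$, where $\Delta=y\circ\psi-\tilde y$. The distance between the laws of the values is therefore at most a constant times
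$$
\min\Big\{1,\Big(\sum_{t_k\le t}\Delta(t_k)^2\Big)^{1/2}\Big\}\le\Big(\sum_{t_k\le t}\min\{1,\Delta(t_k)^2\}\Big)^{1/2}.
$$
Jensen's inequality and (2) give (14).

Now consider two experiments. In the first, the state is $x$ and $\mathcal K_1$ is attacked. In the second, the state is $\tilde x$ and $\mathcal K_2$ is attacked. Given $(x,\tilde x)$, the streams of different sensors are independent. By (14), the experiments can be coupled so that the estimator receives the same data except with probability $O(\kappa_0)$.

If the data agree and $\|x(t)-\tilde x(t)\|>2r$, the error exceeds $r$ in at least one experiment. Replacing the law of $\tilde x$ by that of the plant turns the second experiment into a $(p,\varepsilon)$-attack on (1). This changes its failure probability by at most $\kappa_0$.

We thus have two admissible attacks whose failure probabilities add up to at least $1-O(\kappa_0)$. For small $\kappa_0$, this exceeds $2\beta$. Hence $\mathcal E(t,\varepsilon)\ge r$. ∎

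## References

[1] Z. Li, A. T. Nguyen, A. Teixeira, Y. Mo, and K. H. Johansson, "Secure state estimation with asynchronous measurements against malicious measurement-data and time-stamp manipulation," arXiv:2303.17514, 2023.

[2] Z. Li, A. T. Nguyen, A. M. H. Teixeira, Y. Mo, and K. H. Johansson, "Secure filtering against spatio-temporal false data attacks under asynchronous sampling," arXiv:2411.19765, 2024.

[3] Z. Zhang, S. Gong, A. D. Dimitrovski, and H. Li, "Time synchronization attack in smart grid: Impact and analysis," *IEEE Trans. Smart Grid*, 2013.

[4] M. Delcourt and J.-Y. Le Boudec, "Security measures for grids against rank-1 undetectable time-synchronization attacks," arXiv:2002.12607, 2020.

[5] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Automatic Control*, 2014.

[6] Y. Nakahira and Y. Mo, "Attack-resilient $\mathcal H_2$, $\mathcal H_\infty$, and $\ell_1$ state estimator," *IEEE Trans. Automatic Control*, 2018.

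[7] M. Wakaiki, K. Okano, and J. P. Hespanha, "Stabilization of systems with asynchronous sensors and controllers," arXiv:1601.07888, 2016.

[8] A. Kumar, "Bandlimited signal reconstruction from the distribution of unknown sampling locations," arXiv:1303.1285, 2013.

[9] G. Elhami, M. Pacholska, B. Béjar Haro, et al., "Sampling at unknown locations: Uniqueness and reconstruction under constraints," *IEEE Trans. Signal Processing*, 2018.

[10] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[11] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, 1981.
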